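\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{url}

\renewenvironment{proof}{\par\smallskip\noindent\textit{Proof.}\ }{\hfill\qed\par\medskip}

\begin{document}

\title{Optimal Tree Modes for Parallel Hash Functions:\\ A Short Proof of the Eleven Cases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper deals with hash trees whose leaves are all at the same depth and which are evaluated level by level, a node with $x$ children costing $x$ units of time. For a message of $l \geq 32$ blocks, Atighehchi and Rolland determined the tree which minimizes the running time and, subject to this, has the largest arities in lexicographic order. Their answer falls into eleven cases. We give a short and self-contained proof of this theorem. Six local exchanges show that, apart from its levels of arity $3$, an optimal tree has only eleven possible multisets of arities. The resulting candidates form a single list, and the optimum is the first entry large enough for the message. The minimum running time is not needed beforehand, and no candidate has to be discarded afterwards. The same list shows that the eleven formulas hold for all $l \geq 2$ except $7$, $13$ and $21$.

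\keywords{Hash functions, Hash tree, Parallel algorithms, Exchange argument}
\end{abstract}

\section{Introduction}

A tree mode of operation hashes a message by applying an inner function to groups of blocks, then to groups of the resulting values, and so on until one value remains. The calls belonging to one level are independent, so they can be given to different processors. The idea goes back to Merkle and Damg{\aa}rd \cite{Mer80,Dam90}, and Bertoni \textit{et al.} \cite{BDPV14} give conditions under which such a mode is sound. These conditions leave the designer considerable freedom in the shape of the tree.

Atighehchi and Rolland \cite{AR} use this freedom to save time and processors. In their model all the leaves are at the same depth and a level of arity $x$ takes $x$ units of time. For a message of $l$ blocks, one thus looks for integers whose product is at least $l$ and whose sum is minimum. Ties are broken by asking for as many arities $5$ as possible, then as many arities $4$, then as many arities $3$. Their main theorem \cite[Theorem~3]{AR} states that for $l \geq 32$ the solution is unique and is given by one of eleven formulas. A note by Atighehchi \cite{Ati16a} recalls the statement, with side conditions for short messages, and then turns to trees having leaves at several depths. Such trees, also studied in \cite{Ati16b}, are outside our scope.

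The only proof of the eleven cases that we know is the original one. It first bounds the arities, then computes the minimum running time in three ranges of $l$, and then bounds the numbers of levels of arity $4$ and $5$. This leaves $28$ configurations. A linear Diophantine equation is solved for each of them, $13$ are rejected by comparison with the three ranges, and $4$ of the other $15$ are removed in a last step.

Without the tie-breaking rule, the problem is the inverse of a classical one: maximizing a product of positive integers having a given sum. The usual solution replaces a few factors by better ones until almost all are equal to $3$; see Dijkstra \cite{Dij} or Vatter \cite{Vat11}, who also explains the link with the theorem of Yao and Cai on separating covers. The ratios $8/9$, $5/6$, $64/81$ and $20/27$ between our products also occur in Altman's tables of the largest integers of a given complexity \cite{Alt18}. In integer programming, describing all non-optimal solutions by a finite set of improving moves is the principle of test sets \cite{CT91,Tho95}. We borrow the exchange method and this point of view, but we use no theorem from these works.

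In this paper we apply the exchange method to the running time and to the tie-breaking rule at once. Our contributions are the following:
\begin{itemize}
 \item We give six exchanges after which exactly eleven families of candidates remain (Lemma~\ref{lem:cores}). This replaces the preliminary results and the enumeration of \cite{AR}.
 \item We obtain the theorem by writing these candidates in order of preference (Theorem~\ref{thm:main}). The minimum running time and the minimum number of processors for that time become consequences.
 \item We read off from the same list the solution for short messages, and a rounding rule which is valid for every $l \geq 2$.
\end{itemize}

As an example of an exchange, take a message of $128$ blocks. The arities $4,4,4,2$ and the arities $5,3,3,3$ both give a running time of $14$, but the first tree needs $32$ processors and the second only $26$. Since $5 \cdot 3^3 \geq 4^3 \cdot 2$, the same substitution can be made inside any larger tree. The pattern $4,4,4,2$ is therefore excluded for all message lengths at once.

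Section~\ref{sec:prelim} fixes the model and the notation. Section~\ref{sec:optim} contains the proof and its consequences, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Tree structures and computation model}

We work in the model of \cite{AR}. The $l \geq 2$ message blocks are the leaves and form level~$0$, and the root is at level $h$. The \emph{arity} $x_k$ of level $k \geq 1$ is the largest number of children of a node at this level. The running time is $x_1+\cdots+x_h$, and the number of processors is the number of nodes at level~$1$. A level of arity $1$ can be deleted, which saves time, so we assume that all arities are at least $2$.

Such a tree satisfies $x_1 \cdots x_h \geq l$. Conversely, given integers with this property, we can group the nodes of level $k-1$ from left to right, $x_k$ at a time. Level $k$ then has $\lceil l/(x_1\cdots x_k) \rceil$ nodes, so level $h$ has only one, and the running time is at most $x_1+\cdots+x_h$. The optimization thus concerns only the multiset of arities. We always arrange it in decreasing order from the base level to the root.

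\subsection{Optimal multisets}

Let $A$ be a finite multiset of integers at least $2$. We write $|A|$ for its size, $s(A)$ for its sum, $p(A)$ for its product and $h_x(A)$, or simply $h_x$, for the multiplicity of $x$. We say that $A$ \emph{covers} $l$ if $p(A) \geq l$. We say that $A$ is \emph{better} than $B$ if the vector
\[
\kappa(A)=\bigl(s(A),\,-h_5(A),\,-h_4(A),\,-h_3(A)\bigr)
\]
is lexicographically smaller than $\kappa(B)$. Finally, $A$ is \emph{optimal for $l$} if it covers $l$ and no better multiset does. An optimal multiset exists, because $\{l\}$ covers $l$ and only finitely many multisets have a sum at most $l$.

\section{Optimization of hash trees by local exchanges}\label{sec:optim}

\subsection{Restricting the arities}

We call \emph{core} of a multiset what remains after all its arities $3$ have been deleted.

\begin{lemma}\label{lem:cores}
The core of an optimal multiset is one of the following eleven multisets:
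\begin{gather*}
\varnothing,\quad \{2\},\quad \{4\},\quad \{4,2\},\quad \{4,4\},\quad \{4,4,2\},\quad \{4,4,4\},\\
\{5\},\quad \{5,2\},\quad \{5,4\},\quad \{5,4,2\}.
\end{gather*}
\end{lemma}

\begin{proof}
In each line below, $B'$ is better than $B$ and $p(B) \leq p(B')$:
\[
\setlength{\arraycolsep}{7pt}
\begin{array}{llcl}
B & B' & p(B) \leq p(B') & \text{why $B'$ is better}\\
\hline
\{x\},\ x \geq 6 & \{x-3,2\} & x \leq 2x-6 & \text{sum } x-1 < x\\
\{5,5\} & \{3,3,3\} & 25 \leq 27 & \text{sum } 9 < 10\\
\{5,4,4\} & \{3,3,3,3\} & 80 \leq 81 & \text{sum } 12 < 13\\
\{2,2\} & \{4\} & 4 \leq 4 & \text{same sum and $h_5$, larger $h_4$}\\
\{4,4,4,2\} & \{5,3,3,3\} & 128 \leq 135 & \text{same sum, larger $h_5$}\\
\{4,4,4,4\} & \{5,3,3,3,2\} & 256 \leq 270 & \text{same sum, larger $h_5$}
\end{array}
\]
Since $\kappa$ is additive and $p$ is multiplicative, replacing $B$ by $B'$ inside a multiset which covers $l$ gives a better multiset which still covers $l$. An optimal multiset therefore contains none of the $B$.

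Its arities are thus at most $5$, with at most one $5$ and at most one $2$. If it has a $5$, it has at most one $4$, which gives the last four cores. If not, it has at most three arities $4$, and no $2$ when it has three, which gives the first seven.
\end{proof}

The exchanges of $\{6\}$, $\{5,5\}$ and $\{2,2\}$ are already used in \cite{AR}. The last two exchanges account for the four cases removed at the very end of the proof given there. Applying them at the outset, together with the exchange of $\{5,4,4\}$, is what makes the enumeration unnecessary.

\subsection{Minimizing the running time and the number of processors}

We can now prove the theorem of Atighehchi and Rolland, which they state for $l \geq 32$. The cases are numbered in their order.

\begin{theorem}\label{thm:main}
For every integer $l \geq 2$ there is exactly one optimal multiset $A$, and its arities belong to $\{2,3,4,5\}$. Let $i$ be the integer such that $l \leq 3^i < 3l$. If $l \geq 28$, then $A$ is given by the following table:
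\[
\renewcommand{\arraystretch}{1.25}
\setlength{\arraycolsep}{6pt}
\begin{array}{c|ccccc|c}
\textup{Case} & |A| & h_5 & h_4 & h_3 & h_2 & \textup{Condition}\\
\hline
1 & i & 0 & 0 & i & 0 & l \leq 3^i < \frac{9l}{8}\\
2 & i & 0 & 1 & i-2 & 1 & \frac{9l}{8} \leq 3^i < \frac{81l}{64}\\
3 & i-1 & 0 & 3 & i-4 & 0 & \frac{81l}{64} \leq 3^i < \frac{27l}{20}\\
4 & i-1 & 1 & 1 & i-3 & 0 & \frac{27l}{20} \leq 3^i < \frac{3l}{2}\\
5 & i & 0 & 0 & i-1 & 1 & \frac{3l}{2} \leq 3^i < \frac{27l}{16}\\
6 & i-1 & 0 & 2 & i-3 & 0 & \frac{27l}{16} \leq 3^i < \frac{9l}{5}\\
7 & i-1 & 1 & 0 & i-2 & 0 & \frac{9l}{5} \leq 3^i < \frac{81l}{40}\\
8 & i-1 & 1 & 1 & i-4 & 1 & \frac{81l}{40} \leq 3^i < \frac{9l}{4}\\
9 & i-1 & 0 & 1 & i-2 & 0 & \frac{9l}{4} \leq 3^i < \frac{81l}{32}\\
10 & i-1 & 0 & 2 & i-4 & 1 & \frac{81l}{32} \leq 3^i < \frac{27l}{10}\\
11 & i-1 & 1 & 0 & i-3 & 1 & \frac{27l}{10} \leq 3^i < 3l
\end{array}
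\]
\end{theorem}

\begin{proof}
For $n \geq 0$, we complete each of the eleven cores with arities $3$ as follows. The multiset in row $j$ has product $c_j 3^{n-4}$.
\[
\setlength{\arraycolsep}{7pt}
\begin{array}{c|lc|cc|cc}
j & \text{core} & h_3 & \text{sum} & (h_5,h_4) & c_j & 81/c_j\\
\hline
11 & \{5,2\} & n-3 & 3n-2 & (1,0) & 30 & 27/10\\
10 & \{4,4,2\} & n-4 & 3n-2 & (0,2) & 32 & 81/32\\
9 & \{4\} & n-2 & 3n-2 & (0,1) & 36 & 9/4\\
\hline
8 & \{5,4,2\} & n-4 & 3n-1 & (1,1) & 40 & 81/40\\
7 & \{5\} & n-2 & 3n-1 & (1,0) & 45 & 9/5\\
6 & \{4,4\} & n-3 & 3n-1 & (0,2) & 48 & 27/16\\
5 & \{2\} & n-1 & 3n-1 & (0,0) & 54 & 3/2\\
\hline
4 & \{5,4\} & n-3 & 3n & (1,1) & 60 & 27/20\\
3 & \{4,4,4\} & n-4 & 3n & (0,3) & 64 & 81/64\\
2 & \{4,2\} & n-2 & 3n & (0,1) & 72 & 9/8\\
1 & \varnothing & n & 3n & (0,0) & 81 & 1
\end{array}
\]
Let $\mathcal{L}$ be the list obtained by reading this table from top to bottom for $n=0,1,2,\ldots$, skipping the rows where $h_3<0$. By Lemma~\ref{lem:cores}, every optimal multiset is in $\mathcal{L}$. Along $\mathcal{L}$ the sum never decreases, and while it is constant the pair $(h_5,h_4)$ strictly decreases in lexicographic order. Each entry is thus better than all the later ones. Hence an optimal multiset for $l$ must be \emph{the first entry of $\mathcal{L}$ which covers $l$}, and it is unique.

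The products increase along $\mathcal{L}$, and for a given $n$ they lie in $(3^{n-1},3^n]$ and end with $3^n$. The first entry which covers $l$ therefore has $n=i$. If $l \geq 28$, then $i \geq 4$ and no row is skipped for $n=i$. Setting $c_{12}=27$, this entry is in row $j$ exactly when
\begin{equation}\label{eq:range}
c_{j+1}3^{i-4} < l \leq c_j 3^{i-4},
\qquad\text{that is,}\qquad
\frac{81\,l}{c_j} \leq 3^i < \frac{81\,l}{c_{j+1}}.
\end{equation}
This is Case $j$ of the statement.
\end{proof}

\begin{remark}\label{rem:small}
For $2 \leq l \leq 27$, the same argument applies whenever the row selected by (\ref{eq:range}) is not skipped. This is so for $l=2$ and $l=3$ (rows $5$ and $1$). For $i=2$, the skipped rows correspond to $l$ in $(3,\frac{32}{9}]$, $(4,\frac{40}{9}]$, $(5,\frac{16}{3}]$ or $(6,\frac{64}{9}]$. For $i=3$, they correspond to $l$ in $(10,\frac{32}{3}]$, $(12,\frac{40}{3}]$ or $(20,\frac{64}{3}]$. The eleven formulas thus hold for all $l \geq 2$ except $7$, $13$ and $21$. For these three lengths, the next entry of $\mathcal{L}$ gives the optimal multisets $\{4,2\}$, $\{5,3\}$ and $\{4,3,2\}$. They have the running time and the largest arity of the selected rows, which are $3$, $8$ and $3$ respectively.
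\end{remark}

The products of the eleven cores are exactly the integers which divide $40$ or $64$. Moreover, an entry of $\mathcal{L}$ can be recovered from its product, since it has at most one arity $2$. As the products increase along $\mathcal{L}$, the optimum can be described without any distinction of cases.

\medskip
\noindent\fbox{%
\begin{minipage}{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}
\textbf{Algorithm 1.}\\
INPUT: a message length $l \geq 2$.\\
OUTPUT: the optimal multiset for $l$.
\begin{enumerate}
 \item Round $l$ up to the smallest integer $P \geq l$ of the form $d \cdot 3^k$, where $k \geq 0$ and $d$ divides $40$ or $64$.
 \item Write $P=2^a3^k5^b$ and return the multiset with $h_5=b$, $h_4=\lfloor a/2 \rfloor$, $h_3=k$ and $h_2=a \bmod 2$.
\end{enumerate}
\end{minipage}}
\medskip

\noindent\textbf{Examples.}
The length $l=95$ is rounded to $96=32 \cdot 3$, which gives $\{4,4,3,2\}$. The length $l=1000$ is rounded to $1080=40 \cdot 3^3$, which gives $\{5,4,3,3,3,2\}$.

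\medskip
The minimum running time, which is the starting point of the proof in \cite{AR}, now follows from the theorem, as does the number of processors found there.

\begin{corollary}
Let $l \geq 2$ and $l \leq 3^i < 3l$, and consider the trees having $l$ leaves, all at the same depth. The cases below refer to the conditions of Theorem~\ref{thm:main}.
\begin{itemize}
 \item The minimum running time is $3i$ in Cases $1$ to $4$, $3i-1$ in Cases $5$ to $8$, and $3i-2$ in Cases $9$ to $11$. It can be reached using only the arities $2$ and $3$.
 \item The least number of processors allowing this running time is $\lceil l/m \rceil$, where $m=3$ in Cases $1$ and $5$, $m=4$ in Cases $2$, $3$, $6$, $9$ and $10$, and $m=5$ in Cases $4$, $7$, $8$ and $11$.
\end{itemize}
\end{corollary}

\begin{proof}
Let $A$ be the optimal multiset. We prove the two assertions in turn:
\begin{itemize}
 \item The running times are the sums listed in the proof of Theorem~\ref{thm:main}, with Remark~\ref{rem:small} for short messages. Replacing $5$ by $\{3,2\}$ and each $4$ by $\{2,2\}$ preserves the sum of $A$ and does not decrease its product.
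 \item The case $l=2$ is trivial. For $l \geq 3$, the largest arity of $A$ is $m$, so its tree uses $\lceil l/m \rceil$ processors. A tree of minimum running time has no arity above $5$, by the first exchange of Lemma~\ref{lem:cores}. It then has no arity above $m$, since its multiset would otherwise be better than $A$. Its base level thus has at least $\lceil l/m \rceil$ nodes.
\end{itemize}
\end{proof}

\section{Conclusion}\label{sec:concl}

For hash trees having their leaves at the same depth, with a cost per level equal to the arity, we have derived the eleven cases of Atighehchi and Rolland from six exchanges and one ordered list. The proof also explains their number. An optimal multiset is a collection of arities $3$ together with a core, and there is one core for each of the eleven integers dividing $40$ or $64$. None of them is superfluous, since every nonempty entry of the list is optimal for the message length equal to its product.

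\begin{thebibliography}{10}

\bibitem{Alt18}
Harry Altman.
\newblock Integer complexity: the integer defect.
\newblock arXiv:1804.07446, 2018.

\bibitem{Ati16a}
Kevin Atighehchi.
\newblock Note on optimal trees for parallel hash functions.
\newblock arXiv:1604.04206, 2016.

\bibitem{Ati16b}
Kevin Atighehchi.
\newblock Optimal tree hash modes: the case of trees having their leaves at all the levels.
\newblock arXiv:1607.00307, 2016.

\bibitem{AR}
Kevin Atighehchi and Robert Rolland.
\newblock Optimization of tree modes for parallel hash functions: A case study.
\newblock {\em IEEE Transactions on Computers}, 2017.
\newblock We refer to the version arXiv:1512.05864.

\bibitem{BDPV14}
Guido Bertoni, Joan Daemen, Micha\"{e}l Peeters, and Gilles Van~Assche.
\newblock Sufficient conditions for sound tree and sequential hashing modes.
\newblock {\em Int. J. Inf. Secur.}, 13(4):335--353, 2014.

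\bibitem{CT91}
Pasqualina Conti and Carlo Traverso.
\newblock Buchberger algorithm and integer programming.
\newblock In {\em AAECC-9}, volume 539 of {\em LNCS}, pages 130--139. Springer, 1991.

\bibitem{Dam90}
Ivan Damg{\aa}rd.
\newblock A design principle for hash functions.
\newblock In {\em CRYPTO '89}, pages 416--427. Springer, 1990.

\bibitem{Dij}
Edsger~W. Dijkstra.
\newblock On maximising a product.
\newblock Manuscript EWD856, E.~W.~Dijkstra Archive, University of Texas at Austin.

\bibitem{Mer80}
Ralph~C. Merkle.
\newblock Protocols for public key cryptosystems.
\newblock In {\em IEEE Symposium on Security and Privacy}, pages 122--134, 1980.

\bibitem{Tho95}
Rekha~R. Thomas.
\newblock A geometric {B}uchberger algorithm for integer programming.
\newblock {\em Mathematics of Operations Research}, 20(4):864--884, 1995.

\bibitem{Vat11}
Vincent Vatter.
\newblock Maximal independent sets and separating covers.
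\newblock {\em American Mathematical Monthly}, 118(5):418--423, 2011.
\newblock arXiv:0911.4204.

\end{thebibliography}

\end{document}
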